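# The optimal remainder in least common denominator bounds for the Littlewood–Offord problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted sums $\sum_{j=1}^n X_ja_j$ of non-degenerate i.i.d. random variables, with $a_j\in\mathbf R^d$. The known bounds for their concentration functions in terms of the essential least common denominator contain a remainder exponential in $-\alpha^2$, which does not decrease as the denominator grows. We show that $\alpha^2$ may be replaced by the root $k\ge\alpha^2$ of $(\sqrt k/\alpha)^k=V$, where $V\ge1$ is the normalized denominator. An example shows that this is optimal up to a factor, depending on $d$, in the exponent. For fixed $d$ and a fixed integer-valued law with largest atom $\rho$, the extremal concentration is $\rho^{(1+o(1))k}$ as $k/\max\{1,\alpha^2\}\to\infty$. A second example shows that this formula fails for some non-lattice laws.

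## 1. Introduction

The purpose of this paper is to determine how far the least common denominator bounds of Götze and Zaitsev [7, Section 3] can be improved.

For a random vector $Y$ in $\mathbf R^d$ with distribution $F=\mathcal L(Y)$, the concentration function is
$$Q(F,\tau)=\sup_{x\in\mathbf R^d}\mathbf P(\|Y-x\|\le\tau/2),\qquad\tau\ge0 .$$
Throughout, $X,X_1,\dots,X_n$ are non-degenerate i.i.d. real random variables, $a=(a_1,\dots,a_n)\in(\mathbf R^d)^n$, and $F_a$ is the distribution of $S_a=\sum_jX_ja_j$.

The Littlewood–Offord problem asks how $Q(F_a,\tau)$ depends on the arithmetic of $a$. One approach, due to Arak (see [1]), Tao and Vu [15] and Nguyen and Vu [11], places most coefficients near a progression. Another, due to Rudelson and Vershynin [13, 14], uses simultaneous Diophantine approximation. It was developed by Friedland and Sodin [6], Eliseeva and Zaitsev [5], Eliseeva [4], and Götze and Zaitsev [7]. We are concerned with the second approach.

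We begin with notation. The letter $c$ stands for positive absolute constants, not always the same. We write $A\ll B$ for $A\le cB$, and $A\asymp B$ if also $B\ll A$. A subscript lists the parameters on which the constant may depend. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|$, and $\|\theta\|_{\mathbf Z}$ is the distance from $\theta$ to $\mathbf Z$. The Fourier transform of a finite measure $R$ is $\widehat R(t)=\int e^{i\langle t,x\rangle}R\{dx\}$. Products of measures are convolutions, while $\otimes$ denotes the direct product. Put
$$G=\mathcal L(X_1-X_2),\qquad M(\tau)=\int\min\{z^2/\tau^2,1\}\,G\{dz\},\qquad\rho=\max_x\mathbf P(X=x),$$
$$t\cdot a=(\langle t,a_1\rangle,\dots,\langle t,a_n\rangle),\qquad\mathbb A=\sum_ja_ja_j^{\top},\qquad\psi(t)=\sum_j\|\langle t,a_j\rangle\|_{\mathbf Z}^2 .$$
Let $H^b$ be the distribution with characteristic function $\exp\big(-\frac b2\sum_j(1-\cos\langle t,a_j\rangle)\big)$.

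Let $\alpha,D>0$ and $0<\gamma<1$. The assumption that the essential least common denominator of $a$ is at least $D$ reads
$$\operatorname{dist}(t\cdot a,\mathbf Z^n)=\sqrt{\psi(t)}\ge\min\{\gamma\|t\cdot a\|,\alpha\}\quad\text{whenever }\|t\|\le D.\tag{1}$$
We measure the denominator by the scale-invariant quantity
$$V=(\gamma D)^d\sqrt{\det\mathbb A}.$$
The following result of Eliseeva [4] refines [14, Theorem 3.3]. We quote it in the form of [7, Theorem 22].

**Theorem 1.** *Let* (1) *hold, $\tau>0$ and $M=M(\tau D)$. Then*
$$Q(F_a,\tau)\ll_d\frac1{M^{d/2}\,V}+\exp(-cM\alpha^2).$$

Theorems 19–21 of [7] have the same shape. For instance, the remainder in the bound for $Q(H^b,1/D)$ is $\exp(-4b\alpha^2)$. None of these remainders tends to zero when $V\to\infty$ with $\alpha$ and $\tau D$ fixed.

For $V\ge1$, let $k_*=k_*(V,\alpha)$ be the unique solution of
$$\big(\sqrt{k_*}/\alpha\big)^{k_*}=V,\qquad k_*\ge\alpha^2 .$$
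Thus
$$k_*\asymp\alpha^2+\frac{\log V}{\log(2+\alpha^{-2}\log V)},$$
and $k_*\sim2\log V/\log(\alpha^{-2}\log V)$ as $\alpha^{-2}\log V\to\infty$. Our main results, Theorems 2–4, show that $k_*$ is the correct substitute for $\alpha^2$.

**Theorem 2.** *Let* (1) *hold, $V\ge1$, $\tau>0$ and $M=M(\tau D)$. Then*
$$Q(F_a,\tau)\ll_d\frac1{M^{d/2}\,V}+\exp(-cMk_*).\tag{2}$$

For integer-valued summands we can also identify the base of the exponential.

**Theorem 3.** *Let $X$ be integer-valued and $\rho<\rho_1<1$. If $X$ is bounded, $\rho_1=\rho$ is allowed as well. There is a constant $C$, depending only on $\mathcal L(X)$ and $\rho_1$, such that* (1) *and the inequalities*
$$k\ge\max\{d^2,\alpha^2\},\qquad V>\big(C\sqrt k/\alpha\big)^k$$
*imply $Q(F_a,1/D)<\rho_1^{\,k}$.*

The next theorem provides the matching example.

**Theorem 4.** *For each $d$ there is $c_d\in(0,1)$ with the following property. Let $k\in\mathbf N$, $0<\alpha\le c_d\sqrt k$ and $n=k+2d$. Then some $a\in(\mathbf R^d)^n$ with $\det\mathbb A\ge1$ satisfies* (1) *with $D=2(c_d\sqrt k/\alpha)^{k/d}$ and every $\gamma\in(0,1)$. In particular, for $\gamma=1/2$ and any $X$,*
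$$V\ge\big(c_d\sqrt k/\alpha\big)^k,\qquad Q(F_a,0)\ge\rho^{\,k+2d}.$$

The coefficients in Theorem 4 are random. It is well known that random vectors have large denominators (cf. [13]). The new point is that such vectors are extremal among coefficient vectors of every length.

**Remark 1.** Fix $V\ge1$ and $\alpha>0$. Apply Theorem 4 with $k=\lceil k_*/c_d^2\rceil$ and $\gamma=1/2$, and decrease $D$ until $V$ has the prescribed value. Let $\mathbf P(X=1)=1-\mathbf P(X=0)=\varepsilon\le1/2$ and $\tau\le1/D$. Then $M=2\varepsilon(1-\varepsilon)$ is an arbitrary number in $(0,1/2]$, and $\rho\ge e^{-2M}$. Hence
$$Q(F_a,\tau)\gg_d\exp(-2c_d^{-2}Mk_*).$$
So the remainder in (2) is attained, up to the constant in the exponent. For fixed $M$ and large $k_*/\max\{1,\alpha^2\}$, this lower bound is much greater than the first term of (2).

Fix $d$ and $\mathcal L(X)$. Let $Q^*(V,\alpha)$ be the supremum of $Q(F_a,1/D)$ over all $n,a,\gamma,D$ satisfying (1) and $(\gamma D)^d\sqrt{\det\mathbb A}\ge V$.

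**Corollary 1.** *If $X$ is integer-valued, then*
$$Q^*(V,\alpha)=\rho^{(1+o(1))k_*}\qquad\text{as }k_*/\max\{1,\alpha^2\}\to\infty .$$

For example, take random signs and $d=1$, and fix $\alpha$ and $\gamma$. The supremum of $Q(F_a,1/D)$ over unit vectors of all lengths $n$ satisfying (1) is
$$D^{-(\log4+o(1))/\log\log D},\qquad D\to\infty.$$
Corollary 1 also covers the distributions $H^b$ of [7, Theorem 19], for fixed $b$. Indeed, $H^b=F_a$ when $X$ is the difference of two independent Poisson variables with mean $b/4$.

Corollary 1 cannot be extended to all discrete laws. The exponential rate may stay bounded while $\rho\to0$.

**Theorem 5.** *Let $d=1$, $N\ge2$, and let $X$ be uniform on $\{2^{j/N}:j\in\mathbf Z,\ |j|<N\}$, so that $\rho=1/(2N-1)$. There is $c_N'>0$ with the following property. If $k=mN$ with an integer $m\ge4N+2$, and $0<\alpha\le c_N'\sqrt k$, then some $a\in[1,4]^k$ and $D$ satisfy* (1) *with $\gamma=1/2$, and*
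$$V\ge\big(c_N'\sqrt k/\alpha\big)^{k-1},\qquad Q(F_a,0)\ge(2e)^{-k}.$$

Since $2e<7$, the conclusions of Theorem 3 and Corollary 1 fail for these laws when $N\ge4$. We do not determine the exact rate for non-lattice laws, nor the best constants when $\log V\asymp\alpha^2$.

In Section 2 we prove an inverse principle. In Section 3 we derive Theorems 2 and 3 and Corollary 1. Section 4 contains the examples.

## 2. An inverse principle

Dirichlet's box principle produces many $t$ for which $t\cdot a$ is close to $\mathbf Z^n$, with bounds depending on $n$. The following theorem replaces $n$ by $\log(1/Q(F_a,\tau))/\log(1/\rho_1)$. In contrast to the inverse principles of [1, 7, 11, 15], no coefficients are discarded.

**Theorem 6.** *Let $X$ and $\rho_1$ be as in Theorem 3. Let $\tau>0$, $k\ge d$ and $Q(F_a,\tau)\ge\rho_1^{\,k}$. Then, for $0<\alpha\le\sqrt k$,*
$$\operatorname{mes}\{t\in\mathbf R^d:\tau^2\|t\|^2+\psi(t)<\alpha^2\}\ge\tau^{-d}\Big(\frac{\alpha}{C\sqrt k}\Big)^{k+d},$$
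*where $\operatorname{mes}$ is Lebesgue measure and $C$ depends only on $\mathcal L(X)$ and $\rho_1$.*

We shall estimate, for $u\ge1$, the function
$$W(u)=(u/\pi)^{d/2}\int_{\mathbf R^d}e^{-u\|t\|^2-u\psi(t)}\,dt\le1.$$
Lemma 3 reduces the problem to $O(k)$ coefficients, simultaneously for all $u$. Lemma 4 then gives the exact power of $u$.

In both lemmas we add independent vectors $z$ for which $\sum z_ja_j$ is nearly constant. Iterated sums of such vectors were used by Jain, Sah and Sawhney [10]. Selecting a few coordinates by entropy is in the spirit of the proof of Chang's lemma in [9].

We need some preparation. Put $s(x)=\sum_jx_ja_j$. For finite measures $R_j$ on $\mathbf Z$ and $R=\bigotimes_jR_j$, the Fourier transform of the Gaussian density gives
$$\sum_xR\{x\}\,e^{-\pi^2\|s(x)\|^2/u}=(u/\pi)^{d/2}\int e^{-u\|t\|^2}\prod_j\widehat R_j(2\pi\langle t,a_j\rangle)\,dt.\tag{3}$$
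Let $g_u\{x\}=\sqrt{\pi/u}\,e^{-\pi^2x^2/u}$ for $x\in\mathbf Z$. By Poisson summation, $\widehat g_u(2\pi\theta)=\sum_{m\in\mathbf Z}e^{-u(\theta-m)^2}$. Since $(\theta-m)^2-\theta^2\ge|m|(|m|-1)$ for $|\theta|\le1/2$, we have
$$e^{-u\|\theta\|_{\mathbf Z}^2}\le\widehat g_u(2\pi\theta)\le4e^{-u\|\theta\|_{\mathbf Z}^2},\qquad u\ge1.\tag{4}$$

For $J\subset\{1,\dots,n\}$, identify $\mathbf Z^J$ with the integer vectors supported on $J$, and put
$$q_J(x)=\pi^2\Big(\sum_{j\in J}x_j^2+\|s(x)\|^2\Big),\qquad\Phi_J(u)=(\pi/u)^{|J|/2}\sum_{x\in\mathbf Z^J}e^{-q_J(x)/u}.$$
Then $\Phi_\varnothing=1$ and, for $I\subset J$,
$$W(u)\le\Phi_J(u)\le2^{|J|/2}\Phi_J(2u),\qquad\Phi_J(u)\ge u^{-|J\setminus I|/2}\,\Phi_I(u).\tag{5}$$
The first inequality follows from (3) and (4), and the other two by termwise comparison.

For a finitely supported distribution $P$ and a measure $R$, let
$$\mathcal K(P\|R)=\sum_xP\{x\}\log\frac{P\{x\}}{R\{x\}}.$$
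For probability measures we use the standard properties of relative entropy [2]: the chain rule, convexity, monotonicity under mappings, and
$$\tfrac12\Big(\sum_x|P\{x\}-R\{x\}|\Big)^2\le\mathcal K(P\|R)\le\sum_x\frac{P\{x\}^2}{R\{x\}}-1.\tag{6}$$
For any measure $R$ and any $f>0$, Jensen's inequality gives
$$\log\sum_xf(x)R\{x\}\ge\sum_xP\{x\}\log f(x)-\mathcal K(P\|R).\tag{7}$$

The first lemma is a variant of the reduction to $H^b$ used in [4, 5, 7].

**Lemma 1.** *For any $X$ and $\tau>0$, we have $Q(F_a,\tau)\le12\,W(1)^{M(\tau)}$.*

*Proof.* Let $T$ have density $\pi^{-d/2}e^{-\|t\|^2}$. Put $M=M(\tau)$ and $\varphi(t)=\sum_j(1-\cos2\pi\langle t,a_j\rangle)$. Then
$$Q(F_a,\tau)\le e^{\pi^2/4}\sup_x\mathbf Ee^{-\pi^2\|S_a-x\|^2/\tau^2}\le12\,\mathbf E|\widehat F_a(2\pi T/\tau)|.$$
The inequality $y\le e^{-(1-y^2)/2}$ gives $|\widehat F_a(2\pi t)|\le\exp\big(-\frac12\int\varphi(zt)\,G\{dz\}\big)$.

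Put $w(z)=\min\{z^2/\tau^2,1\}$. For $z\ne0$, let $l=\lceil\tau/|z|\rceil$ and $\sigma(z)=l|z|/\tau\ge1$. Since $\varphi(lt)\le l^2\varphi(t)$ and $l^{-2}\ge w(z)/4$, we have
$$\varphi(zT/\tau)\ge w(z)\,\varphi(\sigma(z)T)/4.$$
Jensen's inequality for the probability measure $w(z)G\{dz\}/M$ yields
$$\mathbf E|\widehat F_a(2\pi T/\tau)|\le\sup_{\sigma\ge1}\mathbf Ee^{-M\varphi(\sigma T)/8}.$$
The last expectation equals $\int e^{-\pi^2\sigma^2\|y\|^2}H^{M/4}\{dy\}$, so it is largest at $\sigma=1$. Finally, $\varphi\ge8\psi$ and $M\le1$, so
$$\mathbf Ee^{-M\varphi(T)/8}\le\big(\mathbf Ee^{-\psi(T)}\big)^M=W(1)^M.\qquad\square$$

The next lemma uses symmetrization of a Hoeffding expansion. Related estimates appear in [3] and [8]. What matters is that the bound does not depend on $N$.

**Lemma 2.** *Let $P$ be a random distribution on $\{-1,0,1\}$ whose mean $\bar P=\mathbf EP$ charges all three points. Suppose that*
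$$\chi=\mathbf E\sum_x\frac{(P\{x\}-\bar P\{x\})^2}{\bar P\{x\}}\le\frac12 .$$
*If $P^{(1)},\dots,P^{(N)}$ are independent copies of $P$, then $\mathbf E\,\mathcal K\big(P^{(1)}\cdots P^{(N)}\,\big\|\,\bar P^N\big)\le2\chi$.*

*Proof.* Put $h_l=dP^{(l)}/d\bar P-1$. For $A\subset\{1,\dots,N\}$, put $h_A(z)=\prod_{l\in A}h_l(z_l)$. The density of $\bigotimes_lP^{(l)}$ with respect to $\bar P^{\otimes N}$ is $\sum_Ah_A$.

Let $\Pi$ average a function over all permutations of its $N$ arguments. Applying $\Pi$ to the density does not change the distribution of $z_1+\dots+z_N$. By monotonicity and (6), the relative entropy in question is at most $\|\sum_A\Pi h_A\|^2-1$, with the norm of $L^2(\bar P^{\otimes N})$.

The random functions $h_l$ are independent and $\mathbf Eh_l=0$. Hence $\mathbf E\langle\Pi h_A,\Pi h_{A'}\rangle=0$ for $A\ne A'$.

If $|A|=r$, then $\Pi h_A=\binom Nr^{-1}\sum_{|B|=r}f_B$, where $f_B$ is the average of $\prod_{l\in A}h_l(z_{\sigma(l)})$ over the bijections $\sigma:A\to B$. The functions $f_B$ are orthogonal because $\int h_l\,d\bar P=0$, and $\|f_B\|\le\prod_{l\in A}\|h_l\|$. Therefore
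$$\mathbf E\|\Pi h_A\|^2\le\binom Nr^{-1}\chi^r.$$
Summing over $A$ and subtracting 1 gives the bound $\sum_{r\ge1}\chi^r\le2\chi$. $\square$

**Lemma 3.** *Let $k\ge1$ and $W(1)\ge e^{-k}$. There is a set $J$ with $|J|\le10^5k$ such that, for all $u\ge1$,*
$$W(u)\ge e^{-ck}\,\Phi_J(u),\qquad W(u)\le e^{ck}\,W(2u).\tag{8}$$

*Proof.* Let $U\{1\}=U\{-1\}=1/80$ and $U\{0\}=39/40$. Then
$$\widehat U(2\pi\theta)\ge1-\|\theta\|_{\mathbf Z}^2/2\ge e^{-\|\theta\|_{\mathbf Z}^2}.$$
Define a symmetric random vector $Z\in\{-1,0,1\}^n$ by
$$\mathbf P(Z=z)=w^{-1}\,U^{\otimes n}\{z\}\,e^{-\pi^2\|s(z)\|^2}.$$
By (3), the normalizing constant satisfies $w\ge W(1)$. Thus
$$\mathcal K(\mathcal L(Z)\|U^{\otimes n})+\pi^2\,\mathbf E\|s(Z)\|^2=\log(1/w)\le k.\tag{9}$$

Let $P_j$ be the conditional distribution of $Z_j$ given $Z_1,\dots,Z_{j-1}$, and let $\delta_j=\mathbf E\,\mathcal K(P_j\|U)$. By the chain rule, $\sum_j\delta_j\le k$. Put
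$$J=\{j:\delta_j>10^{-5}\},$$
so that $|J|\le10^5k$.

Let $j\notin J$. The distribution $\bar P_j=\mathbf EP_j$ is symmetric. By (6), its masses differ from those of $U$ by at most $\sqrt{2\delta_j}<1/160$. Consequently,
$$0\le\widehat{\bar P_j}(2\pi\theta)\le e^{-\|\theta\|_{\mathbf Z}^2/10}.\tag{10}$$
Moreover, the quantity $\chi$ of Lemma 2 for $P_j$ is at most
$$160\,\mathbf E\sum_x(P_j\{x\}-U\{x\})^2\le320\,\delta_j<1/2.$$

Fix $u\ge1$ and put $N=\lceil10u\rceil\le11u$ and $R=\bigotimes_{j\notin J}\bar P_j^N$. Let $\zeta$ be the sum of $N$ independent copies of $Z$, and let $\zeta'=(\zeta_j)_{j\notin J}$. Given the first $j-1$ coordinates of all the copies, the distribution of $\zeta_j$ is the convolution of $N$ independent copies of $P_j$. This conditioning determines $\zeta_1,\dots,\zeta_{j-1}$. The chain rule, convexity and Lemma 2 therefore give
$$\mathcal K(\mathcal L(\zeta')\|R)\le640\sum_{j\notin J}\delta_j\le640k.\tag{11}$$
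Since $\mathbf EZ=0$, inequality (9) also gives
$$\mathbf E\,q_J(\zeta)/u=N\,\mathbf E\,q_J(Z)/u\le11(\pi^2|J|+k)\ll k.\tag{12}$$

For $y\in\mathbf Z^n$, put
$$f(y)=(\pi/u)^{|J|/2}\sum_{x\in\mathbf Z^J}e^{-q_J(y+x)/u}.$$
This function depends only on the coordinates of $y$ outside $J$. Pairing $x$ with $-x$ and using the parallelogram identity, we get
$$f(y)\ge e^{-q_J(y)/u}\,\Phi_J(u).$$

Now apply (3) with $R_j=g_u$ for $j\in J$ and $R_j=\bar P_j^N$ otherwise. By (4) and (10), $\int f\,dR\le4^{|J|}W(u)$. On the other hand, (7), (11) and (12) give
$$\log\int f\,dR\ge\mathbf E\log f(\zeta)-\mathcal K(\mathcal L(\zeta')\|R)\ge\log\Phi_J(u)-ck .$$
This proves the first inequality in (8). The second follows from (5) and the first, applied at $2u$. $\square$

**Lemma 4.** *Let $X$ be integer-valued with $|X|\le K$. Suppose that $Q\big(\mathcal L(\sum_{j\in J}X_ja_j),1\big)\ge\rho^k$ for some set $J$ and some real $k$. Then*
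$$\Phi_J(u)\ge e^{-C(|J|+1)}\,u^{-k/2},\qquad u\ge1,$$
*where $C$ depends only on $K$ and $\rho$.*

*Proof.* Choose a ball of diameter 1 which contains $\sum_{j\in J}X_ja_j$ with probability at least $\rho^k$. Let $Z$ be the vector $(X_j)_{j\in J}$ conditioned on this event. Let $P_j$ be the conditional distribution of $Z_j$ given the preceding coordinates, and put
$$\xi_j=1-\max_xP_j\{x\},\qquad\eta_j=\mathbf E\xi_j .$$
By the chain rule, $\sum_j\mathbf E\,\mathcal K(P_j\|\mathcal L(X))\le k\log(1/\rho)$.

Apply monotonicity to the indicator of a most probable point of $P_j$. This gives
$$\begin{aligned}\mathcal K(P_j\|\mathcal L(X))&\ge(1-\xi_j)\log(1/\rho)+\xi_j\log\xi_j+(1-\xi_j)\log(1-\xi_j)\\&\ge(1-\xi_j)\log(1/\rho)-2\sqrt{\xi_j}.\end{aligned}$$
Put $b=1+2/\log(1/\rho)$. Taking expectations and using the non-negativity of relative entropy, we obtain
$$\sum_{j\in J}\big(1-b\sqrt{\eta_j}\big)_+\le k.\tag{13}$$

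Let $N=\lceil u\rceil$ and $\zeta=\sum_{l=1}^{2N}(-1)^lZ^{(l)}$, where the $Z^{(l)}$ are independent copies of $Z$. Then $\mathbf E\zeta=0$, $\mathbf E\zeta_j^2\le4K^2u$ and $\mathbf E\|s(\zeta)\|^2\le u$. Inequality (7) for counting measure gives
$$\log\Phi_J(u)\ge\operatorname{Ent}(\zeta)-\frac{|J|}2\log u-\pi^2(4K^2|J|+1),\tag{14}$$
where $\operatorname{Ent}$ is Shannon entropy.

We use the Kolmogorov–Rogozin inequality [12] in the following form. If independent integer-valued variables have largest atoms $\rho_l$, then all atoms of their sum are $\ll(1+\sum_l(1-\rho_l))^{-1/2}$.

Condition on the coordinates preceding $j$ in all the $Z^{(l)}$. The conditional atoms of $\zeta_j$ are then $\ll(1+\Sigma_j)^{-1/2}$, where $\Sigma_j$ is a sum of $2N$ independent copies of $\xi_j$. Conditioning does not increase entropy, so the chain rule gives
$$\operatorname{Ent}(\zeta)\ge\frac12\sum_{j\in J}\mathbf E\log(1+\Sigma_j)-c|J|.$$

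Since $x^y\le1-y(1-x)$ for $x,y\in[0,1]$, we have
$$\mathbf E\frac1{1+\Sigma_j}=\int_0^1\mathbf Ex^{\Sigma_j}dx\le\int_0^1e^{-2N\eta_j(1-x)}dx\le\frac1{\max\{1,u\eta_j\}}.$$
By Jensen's inequality, $\mathbf E\log(1+\Sigma_j)\ge\log\max\{1,u\eta_j\}$. Substitution into (14) yields
$$\log\Phi_J(u)\ge-\frac12\sum_{j\in J}\min\Big\{\log u,\log\frac1{\eta_j}\Big\}-C(|J|+1).$$

A minimum is at most any weighted mean, and $\sqrt\eta\,\log(1/\eta)\le1$ for $0<\eta\le1$. So the $j$th minimum is at most $(1-b\sqrt{\eta_j})_+\log u+b$. This also holds when $\eta_j=0$. It remains to apply (13). $\square$

**Lemma 5.** *Let $k\ge d$, $L\ge1$ and $0<\alpha\le\sqrt k$. Suppose that*
$$e^{-Lk}u^{-k/2}\le W(u)\le e^{Lk}\,W(2u)\qquad\text{for all }u\ge1.\tag{15}$$
*Then, with $C\ge1$ depending only on $L$,*
$$\operatorname{mes}\{t:\|t\|^2+\psi(t)<\alpha^2\}\ge\Big(\frac{\alpha}{C\sqrt k}\Big)^{k+d}.$$

*Proof.* Put $\Psi(t)=\|t\|^2+\psi(t)$ and $u=(L+2)k/\alpha^2\ge1$. By (15) and $2^{d/2}\le e^k$,
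$$\int_{\Psi\ge\alpha^2}e^{-2u\Psi}dt\le e^{-(L+2)k}\int e^{-u\Psi}dt\le e^{-k}\int e^{-2u\Psi}dt.$$
Therefore
$$\operatorname{mes}\{\Psi<\alpha^2\}\ge\tfrac12\int e^{-2u\Psi}dt\ge\tfrac12e^{-Lk}(2u)^{-(k+d)/2}.\qquad\square$$

*Proof of Theorem 6.* Replacing $a$ by $a/\tau$, we may assume $\tau=1$. By Lemma 5, it suffices to verify (15). All constants in this proof depend only on $\mathcal L(X)$ and $\rho_1$.

Lemma 1 gives $W(1)\ge e^{-C_1k}$ with $C_1\ge1$. Lemma 3 then gives the second inequality in (15), together with a set $J$ such that $|J|\le C_2k$ and $W(u)\ge e^{-C_2k}\Phi_J(u)$.

Let $X'$ be $X$ conditioned on $|X|\le K$. Let $\rho'$ be its largest atom, and put $\varepsilon=\mathbf P(|X|>K)$. Choose $K$ so large that
$$\rho'(1+\varepsilon/\rho')^{C_2}\le\rho_1 .$$
This is possible because $\varepsilon\to0$ and $\rho'\to\rho$ as $K\to\infty$. For bounded $X$, eventually $\varepsilon=0$ and $\rho'=\rho$.

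Consider the random set $I=\{j\in J:|X_j|\le K\}$. For each value of $I$, put $Q_I=Q\big(\mathcal L(\sum_{j\in I}X_j'a_j),1\big)$, where the $X_j'$ are independent copies of $X'$. Conditioning on $I$ and on the $X_j$ with $j\notin I$, we see that
$$\mathbf EQ_I\ge\rho_1^{\,k}\ge(\rho')^k(1-\varepsilon+\varepsilon/\rho')^{|J|}=\mathbf E(\rho')^{k-|J\setminus I|}.$$
Hence $Q_I\ge(\rho')^{k-|J\setminus I|}$ for some $I$. By (5) and Lemma 4, applied to $X'$ and this $I$,
$$\Phi_J(u)\ge u^{-|J\setminus I|/2}\,\Phi_I(u)\ge e^{-C_3k}u^{-k/2}.$$
This gives the first inequality in (15). $\square$

## 3. Bounds in terms of the least common denominator

Replacing $(a,D,\tau)$ by $(\lambda a,D/\lambda,\lambda\tau)$ preserves condition (1) and the quantities $V$, $\tau D$ and $Q(F_a,\tau)$. In the proofs of Theorems 2 and 3 we may therefore assume that
$$D=\max\{1,\alpha\}.\tag{16}$$

**Lemma 6.** *Let $k\ge\max\{d^2,\alpha^2\}$, and let* (1), (15) *and* (16) *hold. Then $V\le(C'\sqrt k/\alpha)^k$, where $C'\ge1$ depends only on $L$.*

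*Proof.* We may assume $V>0$. If $\|t\|^2+\psi(t)<\alpha^2$, then $\|t\|\le D$, and (1) forces $\gamma\|t\cdot a\|<\alpha$. Since $\|t\cdot a\|^2=\langle\mathbb At,t\rangle$, the last inequality defines an ellipsoid of volume at most $(2\alpha D)^d/V$. By Lemma 5,
$$V\le\big(2CD\sqrt k\big)^d\big(C\sqrt k/\alpha\big)^k.$$
To finish, note that $D\le\sqrt k$, $d\le k$ and $k^d\le e^{2d\sqrt k}\le e^{2k}$. $\square$

*Proof of Theorem 3.* Suppose that $Q(F_a,1/D)\ge\rho_1^{\,k}$. Since $D\ge1$, we have $Q(F_a,1)\ge\rho_1^{\,k}$. The proof of Theorem 6 shows that (15) holds, with $L$ depending only on $\mathcal L(X)$ and $\rho_1$. For $C=C'$, Lemma 6 contradicts the assumption on $V$. $\square$

*Proof of Theorem 2.* Put
$$k_0=\max\{d^2,\ \alpha^2,\ \log(1/W(1))\},\qquad k=10^5k_0.$$
Apply Lemma 3 with $k_0$. By (5), $\Phi_J(u)\ge u^{-|J|/2}\ge u^{-k/2}$. Thus (15) holds with an absolute constant $L$. Lemma 6 and the definition of $k_*$ give $k_*\le(C')^2k\ll k_0$.

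If $k_0=d^2$, the right-hand side of (2) is $\gg_d1$. If $k_0=\alpha^2$, inequality (2) follows from Theorem 1. In the remaining case $W(1)=e^{-k_0}$. Since $M(\tau)\ge M(\tau D)$, Lemma 1 gives
$$Q(F_a,\tau)\le12\,e^{-M(\tau D)k_0}\le12\,e^{-cM(\tau D)k_*}.\qquad\square$$

*Proof of Corollary 1.* Put $r=\sqrt{k_*}/\alpha$, so that $V=r^{k_*}$. Both $r$ and $k_*$ tend to infinity. Fix $0<\varepsilon<1$ and $\rho_1\in(\rho,1)$. Eventually
$$(Cr)^{(1-\varepsilon)k_*}<V\le(c_dr)^{(1+\varepsilon)k_*}.$$
Apply Theorem 3 with $k=(1-\varepsilon)k_*$ and Theorem 4 with $k=\lceil(1+\varepsilon)k_*\rceil$. We obtain
$$\rho^{(1+\varepsilon)k_*+2d+1}\le Q^*(V,\alpha)\le\rho_1^{(1-\varepsilon)k_*}.$$
Now let $\varepsilon\to0$ and $\rho_1\to\rho$. $\square$

## 4. Examples

*Proof of Theorem 4.* The inequality $Q(F_a,0)\ge\rho^n$ holds for every $a$, so we only have to find the coefficients.

Put $m=k+d$. Choose $a_1,\dots,a_m$ independently and uniformly in $[-1,1]^d$. Let the remaining $d$ coefficients be the standard basis, so that $\det\mathbb A\ge1$.

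If $|t|\le1/(2d)$, then $|\langle t,a_j\rangle|\le1/2$ for all $j$, and $\psi(t)=\|t\cdot a\|^2$. It therefore suffices to show that, with positive probability,
$$\psi_0(t):=\sum_{j\le m}\|\langle t,a_j\rangle\|_{\mathbf Z}^2\ge\alpha^2\qquad\text{for }1/(2d)\le|t|\le D.\tag{17}$$

Take $c_d\le1/4$ and put $\varepsilon=\alpha/(d\sqrt m)\le1/(4d)$. For $|t|\ge1/(4d)$ and $j\le m$, the variable $\langle t,a_j\rangle$ modulo 1 has density at most $1+1/(2|t|)\le3d$. The unit ball of $\mathbf R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence
$$\mathbf P\big(\psi_0(t)\le4\alpha^2\big)\le(25d^2\varepsilon)^m.$$
So the set
$$\{t:1/(4d)\le|t|\le2D,\ \psi_0(t)\le4\alpha^2\}$$
has expected volume at most $(4D)^d(25d^2\varepsilon)^m$.

The function $\sqrt{\psi_0}$ has Lipschitz constant at most $d\sqrt m$ in the norm $|\cdot|$. If (17) fails, this set therefore contains a cube of volume $(2\varepsilon)^d$. By Markov's inequality, the probability of failure is at most
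$$(50d^2D)^d\,(25d^2\varepsilon)^k\le(100d^2)^d\,(25d\,c_d)^k.$$
This is less than 1 for all $k\ge1$ if $c_d$ is small enough. $\square$

In the second example, multiplication by the values of $X$ can permute a block of rationally independent coefficients.

*Proof of Theorem 5.* Put $\omega=2^{1/N}$. Let $\beta_1,\dots,\beta_m$ be independent and uniform on $[1,2]$. Take the $k=mN$ coefficients
$$a_{lj}=\beta_l\,\omega^j,\qquad1\le l\le m,\quad0\le j<N.$$

Fix $l$. For each permutation $\sigma$ of $\{0,\dots,N-1\}$, consider the event that $X_{lj}=\omega^{\sigma(j)-j}$ for all $j$. These $N!$ events are disjoint, and each has probability $(2N-1)^{-N}$. On each of them $\sum_jX_{lj}a_{lj}=\beta_l\sum_j\omega^j$. Thus, for any values of the $\beta_l$,
$$Q(F_a,0)\ge\big(N!\,(2N-1)^{-N}\big)^m\ge(2e)^{-k}.$$

Take $c_N'\le1$ and put
$$u=k/\alpha^2\ge(c_N')^{-2},\qquad D=2\big(c_N'\sqrt u\big)^{k-1}.$$
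Then $V=D\|a\|/2$ has the required size. For $|t|\le1/8$ we have $\psi(t)=\|t\cdot a\|^2$. Since $\psi$ is even, it remains to ensure that $\psi\ge\alpha^2$ on $[1/8,D]$.

Define
$$f(t)=\mathbf E\exp\Big(-u\sum_{j<N}\|t\beta_1\omega^j\|_{\mathbf Z}^2\Big).$$
By independence and Markov's inequality, $\mathbf P(\psi(t)\le4\alpha^2)\le e^{4k}f(t)^m$.

For $t\ge1/8$, the variable $t\beta_1$ modulo 1 has density at most 9. Keeping only the term $j=0$, we get
$$f(t)\le9\sqrt{\pi/u}\le16u^{-1/2}.\tag{18}$$

For large $t$ we use all $N$ terms. If $x\in\mathbf Z^N\setminus\{0\}$, then $\lambda(x)=\sum_jx_j\omega^j$ is a non-zero algebraic integer, because $z^N-2$ is irreducible. Its conjugates have modulus at most $2N|x|$, and its norm is a non-zero integer. Hence $|\lambda(x)|\ge(2N|x|)^{-(N-1)}$. By (4),
$$\begin{aligned}f(t)&\le\sum_xg_u^{\otimes N}\{x\}\,\mathbf Ee^{2\pi it\beta_1\lambda(x)}\\&\le(\pi/u)^{N/2}+\frac1t\sum_{x\ne0}g_u^{\otimes N}\{x\}\,(2N|x|)^{N-1}.\end{aligned}$$
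The last sum is $\ll_Nu^{(N-1)/2}$. Therefore
$$f(t)\le C_Nu^{-N/2}\qquad\text{for }t\ge u^N.\tag{19}$$

The function $\sqrt\psi$ has Lipschitz constant at most $4\sqrt k$. If $\psi<\alpha^2$ somewhere on $[1/8,D]$, then $\psi\le4\alpha^2$ on a subinterval of $[1/8,2D]$ of length $1/(4\sqrt u)$. By Markov's inequality, (18) and (19), the probability of this event is at most
$$4\sqrt u\,e^{4k}\Big(u^N(16u^{-1/2})^m+2D\,C_N^mu^{-k/2}\Big)\le4\big(16e^{4N}u^{-1/4}\big)^m+16e^{4k}C_N^m(c_N')^{k-1}.$$
Here we used $N+1/2\le m/4$. Both terms are less than $1/2$ if $c_N'$ is small enough. $\square$

## References

[1] T. V. Arak, A. Yu. Zaitsev, *Uniform limit theorems for sums of independent random variables*, Proc. Steklov Inst. Math. **174** (1988).

[2] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[3] A. Dembo, A. Kagan, L. A. Shepp, *Remarks on the maximum correlation coefficient*, Bernoulli **7** (2001), 343–350.

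[4] Yu. S. Eliseeva, *Multivariate estimates for the concentration functions of weighted sums of independent identically distributed random variables*, Zap. Nauchn. Sem. POMI **412** (2013); arXiv:1303.4005.

[5] Yu. S. Eliseeva, A. Yu. Zaitsev, *Estimates for the concentration functions of weighted sums of independent random variables*, Teor. Veroyatn. Primen. **57** (2012), 768–777.

[6] O. Friedland, S. Sodin, *Bounds on the concentration function in terms of Diophantine approximation*, C. R. Math. Acad. Sci. Paris **345** (2007), 513–518.

[7] F. Götze, A. Yu. Zaitsev, *Improved applications of Arak's inequalities to the Littlewood–Offord problem*, arXiv preprint, 2023.

[8] Y. Han, J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv preprint, 2024.

[9] R. Impagliazzo, C. Moore, A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math. **28** (2014), 173–176.

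[10] V. Jain, A. Sah, M. Sawhney, *Anticoncentration versus the number of subset sums*, Advances in Combinatorics (2021).

[11] H. Nguyen, V. Vu, *Optimal inverse Littlewood–Offord theorems*, Adv. Math. **226** (2011), 5298–5319.

[12] B. A. Rogozin, *On the increase of dispersion of sums of independent random variables*, Theory Probab. Appl. **6** (1961), 97–99.

[13] M. Rudelson, R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. **218** (2008), 600–633.

[14] M. Rudelson, R. Vershynin, *The smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. **62** (2009), 1707–1739.

[15] T. Tao, V. Vu, *Inverse Littlewood–Offord theorems and the condition number of random discrete matrices*, Ann. of Math. **169** (2009), 595–632.
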